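# Gröbner Degrees of Multigraded Ideals Are Doubly Exponential Only in the Complexity of the Torus Action

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix $A\in\mathbb Z^{d\times n}$ grades $k[x_1,\dots,x_n]$ and makes a torus act on the zero set of each homogeneous ideal $I$. The *complexity* $m$ of $I$ is the largest codimension of a general orbit in a component of this zero set. Toric ideals have $m=0$ and Gröbner bases of singly exponential degree, whereas the general degree bounds are doubly exponential in the Krull dimension. In this paper we prove, for every field and every $A$, that if $I$ is generated in degree at most $\delta$, with $\delta\ge3$, then all its reduced Gröbner bases have degree at most $\delta^{O(n^42^m)}$. The same quantity bounds the excess degree of membership certificates. For positive gradings we obtain a degree at which the truncated Buchberger algorithm is complete, and a Gotzmann-type bound in terms of the multigraded Hilbert series. Known examples show that a double exponential in $m$ is unavoidable.

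**Key words:** multivariate grading, torus action, degree bound, truncated Gröbner bases, Hilbert function, integer programming.

## 1 Introduction

We study ideals of $S=k[x_1,\dots,x_n]$, where $k$ is a field and $n\ge2$, that are homogeneous for the grading $\deg_A(x^u)=Au$ given by a matrix $A=(a_1,\dots,a_n)\in\mathbb Z^{d\times n}$ of rank $d\ge0$. We call them *$A$-homogeneous*. The grading is *positive* if $Ay=0$ and $y\ge0$ force $y=0$. The *complexity* of a proper $A$-homogeneous ideal $I$ is
$$m_A(I)=\max_{\mathfrak p}\big(\dim S/\mathfrak p-\operatorname{rank}\{a_i:x_i\notin\mathfrak p\}\big),$$
where $\mathfrak p$ runs over the minimal primes of $I$. The rank in this formula is the dimension of a general orbit of the torus $(\bar k^*)^d$ in the zero set of $\mathfrak p$. The trivial grading gives $m_A(I)=\dim S/I$. The toric ideal $I_A$ has complexity zero, however large its dimension $d$ and its codimension $n-d$ may be.

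Thomas and Weismantel [22] used the grading by $A$ to truncate the Buchberger algorithm for $I_A$ at the right hand side of an integer program. They remarked that truncation applies to all $A$-homogeneous ideals. This raises the question of how much a multivariate grading saves in general, and where the algorithm may be stopped without losing any element of the Gröbner basis.

Two extreme cases are understood. For toric ideals the degrees are singly exponential [20, Chapter 4], and this extends to ideals with the Hilbert function of a toric ideal [19]. For arbitrary ideals generated in degree at most $\delta$, Dubé [5] gave a bound that is doubly exponential in $n$. Mayr and Ritscher [18] improved it to $\delta^{O(n^22^{\dim S/I})}$, and Liang [13] treated modules. These bounds make no use of a multivariate grading, and they are doubly exponential even for a non-reduced structure on a toric variety. In the bigraded case, [2] relates Gröbner degrees to regularity regions. We show that the dimension in the second exponent can be replaced by the complexity.

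**Theorem 1.1** *There is an absolute constant $C$ with the following property. Let $I\ne S$ be generated by $A$-homogeneous polynomials $f_1,\dots,f_s$ of total degree at most $\delta$, where $\delta\ge3$. Put $m=m_A(I)$ and $B=\delta^{Cn^42^m}$.*

*(i) For every term order, the reduced Gröbner basis of $I$ has total degree at most $B$.*

*(ii) Every $f\in I$ can be written as $\sum q_if_i$ with $\deg(q_if_i)\le\deg f+B$.*

*(iii) If the $f_i$ are also homogeneous in the usual sense, the Castelnuovo–Mumford regularity of $I$ is at most $B$.*

The bound does not involve the entries of $A$, and it is singly exponential whenever $m=O(\log n)$. Since $m\le n$, the ideals of Mayr and Meyer [17], [1] show that $2^m$ cannot be replaced by $2^{o(m)}$. The toric ideal $\langle x_1-x_2^\delta,\dots,x_{n-1}-x_n^\delta\rangle$ needs degree $\delta^{n-1}$ in the lexicographic order, so a single exponential in $n$ is also necessary. We have not optimized the factor $n^4$, and for the trivial grading [18] is sharper.

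Our second result requires no information about generators.

**Theorem 1.2** *Let $A$ be positive, with all $d\times d$ minors at most $\Delta$ in absolute value. Let $I$ be $A$-homogeneous of complexity $m$. Suppose that the Hilbert series of $S/I$ can be written as $\sum_uc_ut^{Au}/\prod_i(1-t^{a_i})$, with $c_u\in\mathbb Z$ and $u\in\mathbb Z^n$, $\|u\|_\infty\le D$, for an integer $D\ge1$. Then every reduced Gröbner basis of $I$ has total degree at most $\big(D(n\Delta)^n\big)^{O(n2^m)}$.*

For the standard grading, bounds of this kind go back to Gotzmann [8]. For a general grading, the existence of some bound follows from Maclagan's finiteness theorem [14], on which the construction of multigraded Hilbert schemes [9] rests. Maclagan and Smith [15] bound multigraded regularity on smooth projective toric varieties in terms of the Hilbert polynomial.

From [5] and [18] we take the plan of completing the Hilbert function of $S/I$ to a known one by adding cyclic modules with generators of small degree. Neither half of that plan carries over directly. The cones in their decompositions are ordered by dimension, and the bound is squared for each dimension. Also, the known Hilbert function in [18] is that of a complete intersection in $I$ of the same codimension, which need not exist among $A$-homogeneous ideals. The finely graded ideal $\langle x_1x_2,x_1x_3,x_2x_3\rangle$ is an example.

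In Section 2 we replace lattice point counts by volumes of fibers and show that only $m$ squarings are needed. This proves Theorem 1.2. In Section 3 we construct a substitute for the complete intersection on the toric variety of a zonotope, and prove Theorem 1.1. Section 4 returns to truncation and treats the special case of moves between solutions of an integer program.

## 2 A degree bound from the Hilbert function

In this section $A$ is positive, $\Delta$ is the largest absolute value of its $d\times d$ minors, and $\chi=n\Delta\ge2$. An $O(\cdot)$ in an exponent hides an absolute constant. In statements about growth, the hidden constant may depend on all fixed data.

Let $L=\ker_{\mathbb R}A$ and $r=n-d$. For $\sigma\subseteq\{1,\dots,n\}$, we write $\mathbb R^\sigma$ and $\mathbb N^\sigma$ for the vectors supported on $\sigma$, and $\mathbf 1_\sigma$ for the incidence vector of $\sigma$. Put
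$$W_\sigma=A\mathbb R^\sigma,\qquad \kappa(\sigma)=\dim(L\cap\mathbb R^\sigma)=|\sigma|-\dim W_\sigma .$$
For $\beta\in\mathbb R^d$ let $P_\beta=\{y\ge0:Ay=\beta\}$ and $\|\beta\|=\min\{\|y\|_\infty:y\in\mathbb R^n,\ Ay=\beta\}$.

Let $\Xi$ be the set of coordinate functionals of all bases of $\mathbb R^d$ formed by columns of $A$. Cramer's rule gives $|\xi(\beta)|\le\chi\|\beta\|$ for $\xi\in\Xi$. The non-zero coordinates of a vertex of $P_\beta$ have the form $\xi(\beta)$, so
$$P_\beta\subseteq[0,\chi\|\beta\|]^n.\tag{1}$$
Call $\beta$ and $\gamma$ *compatible* if $\xi(\beta)\xi(\gamma)\ge0$ for all $\xi\in\Xi$. The next fact is well known.

**Lemma 2.1** *If $\beta$ and $\gamma$ are compatible, then $P_{\beta+\gamma}=P_\beta+P_\gamma$. (A sum with an empty summand is empty.)*

*Proof.* A vertex of $P_{\beta+\gamma}$ is the basic solution for some basis. The basic solutions of $\beta$ and $\gamma$ for that basis add up to it, and they are non-negative by compatibility. The reverse inclusion is clear. ∎

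We write $h_M(\beta)=\dim_kM_\beta$ for the Hilbert function of a graded module $M$.

**Definition 2.2** *A function $h:\mathbb Z^d\to\mathbb Z$ has **radius** at most $D$ if it is an integer combination of the functions $h_S(\,\cdot-Au)$ with $u\in\mathbb Z^n$, $\|u\|_\infty\le D$. Its **order** is the least $m\in\mathbb N$ such that $h(\alpha+t\gamma)=O(t^m)$ as $t\to\infty$, for all $\alpha\in\mathbb Z^d$ and $\gamma\in A\mathbb N^n$.*

**Lemma 2.3** *The order of $h_{S/I}$ equals $m_A(I)$.*

*Proof.* First let $I$ be prime, $R=S/I$, $m=m_A(I)$, $\sigma=\{i:x_i\notin I\}$ and $\gamma=A\mathbf 1_\sigma$. The case $\sigma=\emptyset$ is trivial. Otherwise $R[x^{-\mathbf 1_\sigma}]$ is a Laurent polynomial ring in $\dim W_\sigma$ variables over its part of degree zero, which therefore has dimension $m$. That part is a dense affine chart of $\operatorname{Proj}\bigoplus_tR_{t\gamma}$, so $h_R(t\gamma)=\Theta(t^m)$.

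If $R_\beta\ne0$, it contains a monomial $x^u$ with $u\in\mathbb N^\sigma$, and $\|u\|_\infty\le t:=\lceil\chi\|\beta\|\rceil$ by (1). Multiplication by $x^{t\mathbf 1_\sigma-u}$ embeds $R_\beta$ in $R_{t\gamma}$. This settles the prime case.

In general, $S/I$ maps onto $S/\mathfrak p$ for each minimal prime $\mathfrak p$, and it has a finite filtration by shifts of quotients of these rings. ∎

**Example 2.4** Every proper $A$-homogeneous ideal containing a power of $I_A$ has complexity zero, by Lemma 2.3. For a second example, let $Y\subseteq(\mathbb P^2)^d$ be a subvariety of dimension $m$, and let $I$ be any multihomogeneous ideal whose zero set is the multicone over $Y$. Then $\dim S/I=m+d$ and $r=2d$, while the complexity is $m$. For curves, surfaces and threefolds, Theorem 1.1 is thus singly exponential in the number $d$ of factors, where the bound of [18] is doubly exponential.

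The periods of a multigraded Hilbert function involve the least common multiple of the minors of $A$, which is too large for our purposes. We remove them by convolution with a box spline [3]. For $\Omega\subseteq\mathbb R^n$, let $\operatorname{vol}_\beta\Omega$ be the $r$-dimensional Euclidean volume of $\{y\in\Omega:Ay=\beta\}$. (For $r=0$ this counts points.) Define
$$\hat h(\beta)=\sum_{\alpha\in\mathbb Z^d}h(\alpha)\operatorname{vol}_{\beta-\alpha}[0,1)^n\qquad(\beta\in\mathbb R^d).$$
The sum is finite and linear in $h$. If $h$ counts the points of a set $U\subseteq\mathbb Z^n$ in each degree, then $\hat h(\beta)=\operatorname{vol}_\beta(U+[0,1)^n)$. In particular, $\hat h_S(\beta)$ is the volume of $P_\beta$.

**Lemma 2.5** *Let $h$ have radius at most $D$, where $D\ge1$, and let $\beta\in\mathbb R^d$. Let $\Gamma$ be the cone of all $\gamma$ such that, for each $\xi\in\Xi$, we have $\xi(\gamma)=0$ if $|\xi(\beta)|<\chi D$ and $\xi(\gamma)\xi(\beta)\ge0$ otherwise. There is $\beta_0$ with $\|\beta_0\|\le\chi^{n+1}D$ and $\beta-\beta_0\in\Gamma$ such that, for all $\gamma,\gamma'\in\Gamma$, the function $\hat h(\beta_0+t\gamma+t'\gamma')$ is a polynomial on $t,t'>0$.*

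*Proof.* Define a polyhedron $\Pi\subseteq\mathbb R^d$ by one constraint for each $\xi\in\Xi$. If $|\xi(\beta)|<\chi D$, require $\xi=\xi(\beta)$. Otherwise require whichever of $\xi\ge\chi D$ and $\xi\le-\chi D$ holds at $\beta$. Then $\Pi$ is pointed, contains $\beta$, and has recession cone $\Gamma$. So $\beta\in\beta_0+\Gamma$ for a convex combination $\beta_0$ of its vertices.

Write a vertex in a basis of columns of $A$. It is determined by $d$ of the constraints. After each of these is multiplied by the determinant of the basis defining its $\xi$, they have integer coefficients bounded by $\Delta$ and right hand sides bounded by $\Delta\chi D$. By Cramer's rule the vertex has norm at most $d!\,\Delta^d\chi D\le\chi^{n+1}D$.

If $\|u\|_\infty\le D$, then $\beta_0-Au$ is compatible with every element of $\Gamma$. Any two elements of $\Gamma$ are compatible too. By Lemma 2.1,
$$P_{\beta_0-Au+t\gamma+t'\gamma'}=P_{\beta_0-Au}+tP_\gamma+t'P_{\gamma'} .$$
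The volume of this sum is a polynomial in $t,t'$ by Minkowski's theorem on mixed volumes. ∎

**Lemma 2.6** *Let $h$ have radius at most $D$, where $D\ge1$, and put $\rho=\chi^{n+1}D$. Suppose that $\hat h(\beta)=O((1+\|\beta\|)^j)$, and that $|\hat h(\beta)|\le V$ for $\|\beta\|\le2\rho$. Then $|\hat h(\beta)|\le4^jV\rho^{-j}(\rho+\|\beta\|)^j$ for all $\beta$.*

*Proof.* Write $\beta=\beta_0+\gamma$ as in Lemma 2.5. We may assume $\gamma\ne0$. On $t>0$, the function $\hat h(\beta_0+t\rho\gamma/\|\gamma\|)$ is a polynomial of degree at most $j$, bounded by $V$ on $(0,1]$. By the extremal property of Chebyshev polynomials it is bounded by $V(4t)^j$ for $t\ge1$. Evaluate at $t=\|\gamma\|/\rho\le(\rho+\|\beta\|)/\rho$. ∎

**Lemma 2.7** *(i) Let $\Omega=\Omega_0+\mathbb R^\sigma_{\ge0}$ for a bounded box $\Omega_0$. Then $\operatorname{vol}_\beta\Omega=O((1+\|\beta\|)^{\kappa(\sigma)})$, and $\operatorname{vol}_\beta\Omega=0$ once the distance from $\beta$ to $W_\sigma$ exceeds a constant.*

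*(ii) Let $\Omega$ be a box with center $y$, with sides $t\ge1$ in the directions of $\sigma$ and sides $1$ in the others. Then $\operatorname{vol}_{Ay}\Omega\ge n^{-n}t^{\kappa(\sigma)}$.*

*Proof.* (i) The slice has diameter $O(1+\|\beta\|)$ by (1). The difference of two of its points lies in $L$ and has bounded coordinates outside $\sigma$, so it is at bounded distance from $L\cap\mathbb R^\sigma$. This gives the first claim. The second holds because $A\Omega\subseteq A\Omega_0+W_\sigma$.

(ii) Take an orthonormal basis $z_1,\dots,z_r$ of $L$ whose first $\kappa(\sigma)$ members lie in $\mathbb R^\sigma$. The box contains $y+\sum\lambda_iz_i$ whenever $|\lambda_i|<t/(2n)$ for $i\le\kappa(\sigma)$ and $|\lambda_i|<1/(2n)$ for the other $i$. ∎

**Theorem 2.8** *Let $M_1,\dots,M_s$ be monomial ideals, $D\ge1$ an integer, and $p_1,\dots,p_s\in\mathbb Z^n$ with $\|p_i\|_\infty\le D$. Suppose that*
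$$h=\sum_{i=1}^sh_{S/M_i}(\,\cdot-Ap_i)$$
*has radius at most $D$ and order at most $m$. Then all exponents in the minimal generators of the $M_i$ are at most $\big(sD^n\chi^{O(n^2)}\big)^{2^m}$.*

*Proof.* We may assume $m\le n$. Let $O_i=\{u\in\mathbb N^n:x^u\notin M_i\}$. A *standard pair* of $O_i$ is a pair $(u,\sigma)$, with $u$ vanishing on $\sigma$, such that $u+\mathbb N^\sigma$ is maximal among the sets of this form in $O_i$. There are finitely many standard pairs, and their sets cover $O_i$ [21]. So do the sets
$$[u,\sigma]=\{v\in\mathbb N^n:v_l\le u_l\text{ for all }l\notin\sigma\}\subseteq O_i .$$
A standard pair contributes at least a positive multiple of $t^{\kappa(\sigma)}$ to $h(A(p_i+u+t\mathbf 1_\sigma))$. Hence $\kappa(\sigma)\le m$.

The *level* of $(u,\sigma)$ is $(\kappa(\sigma),|\sigma|)$, and levels are compared lexicographically. For $\ell=(j,q)$ with $0\le q\le n$, let $R_i^\ell$ be what remains of $O_i$ after removing $[u,\sigma]$ for all its standard pairs of level greater than $\ell$. Let $h_\ell$ count the points of the sets $p_i+R_i^\ell$ in each degree, summed over $i$. Since $R_i^\ell$ is covered by the pairs of level at most $\ell$, Lemma 2.7 (i) gives
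$$\hat h_\ell(\beta)=O((1+\|\beta\|)^j).\tag{2}$$

Call an integer $E\ge D$ *admissible for $\ell$* if all standard pairs of level greater than $\ell$ have $\|u\|_\infty<E$. In that case, whether $v\in O_i$ lies in $R_i^\ell$ depends only on $\min(v,E\mathbf 1)$. By inclusion and exclusion, the indicator function of the removed set is an integer combination of indicator functions of orthants $w+\mathbb N^n$ with $w\in[0,E]^n$. So $h_\ell$ has radius at most $2E$.

We abbreviate the level $(j,n)$ to $j$, and consider the statement

$H(j,E)$: $E$ is admissible for $j$, and $\hat h_j(\beta)\le E(E+\|\beta\|)^j$ for all $\beta$.

We have $h_m=h$. With $\rho=\chi^{n+1}D$, the inclusion (1) gives $\hat h(\beta)\le s(3n\chi\rho)^n$ for $\|\beta\|\le2\rho$. By (2) and Lemma 2.6, $H(m,E_m)$ holds with
$$E_m=4^ns(3n\chi\rho)^n=sD^n\chi^{O(n^2)}.$$
Now assume $H(j,E)$, and put $G=(5n)^nE$.

**Step 1.** *If $v\in R_i^j$ and $\tau=\{l:v_l\ge2G\}$, then $\kappa(\tau)\le j$.*

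Replacing the coordinates of $v$ in $\tau$ by arbitrary integers in $[E,E+G)$ gives points of $R_i^j$. So $p_i+R_i^j+[0,1)^n$ contains a box with sides $G$ in the directions of $\tau$, sides $1$ elsewhere, and center of maximum norm at most $3G$. Lemma 2.7 (ii) and $H(j,E)$ give
$$n^{-n}G^{\kappa(\tau)}\le E(4G)^j.$$
If $\kappa(\tau)>j$, this implies $G\le(4n)^nE$, which is false.

**Step 2.** *If $E'\ge2G$ is admissible for $\ell=(j,q)$, then each standard pair $(u,\sigma)$ of level $\ell$ has $\|u\|_\infty<\chi^{n+4}E'$.*

Let the pair belong to $O_i$, and put $v=u+E'\mathbf 1_\sigma$. We first check that $v+\mathbb N^\sigma\subseteq R_i^\ell$. Suppose a point of this set lies in $[u',\sigma']$ for a standard pair of $O_i$ of higher level. Then $\sigma\subseteq\sigma'$ because $\|u'\|_\infty<E'$, and $\sigma\ne\sigma'$ because the levels differ. Setting the coordinates of $u$ in $\sigma'$ to zero gives $u''$ with $u+\mathbb N^\sigma\subsetneq u''+\mathbb N^{\sigma'}\subseteq O_i$. This contradicts maximality.

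Choose $z\in\mathbb R^\sigma$ with $z\ge\mathbf 1_\sigma$, so general that $w=Az$ lies in a subspace $W_\tau$ only if $W_\sigma\subseteq W_\tau$. Put $\alpha=A(p_i+v+\frac12\mathbf 1)$. By Lemma 2.7 (ii),
$$\hat h_\ell(\alpha+tw)\ge n^{-n}t^j\qquad(t\ge1).\tag{3}$$
Apply Lemma 2.5 to $h_\ell$, with radius $2E'$, at the point $\beta=\alpha+t_0w$. For large $t_0$ we have $w\in\Gamma$. We get $\beta=\beta_0+\gamma$ with $\|\beta_0\|\le2\chi^{n+1}E'$, such that
$$\varphi(t',t)=\hat h_\ell(\beta_0+t'\gamma+tw)$$
is a polynomial on $t',t>0$. Its total degree is at most $j$ by (2). So the coefficient of $t^j$ does not depend on $t'$, and it is positive by (3) with $t'=1$. Thus
$$\lim_{t\to\infty}t^{-j}\varphi(t',t)>0\quad\text{for every }t'>0.\tag{4}$$

On the other hand, $\varphi$ is at most the sum of the contributions of the sets $[u',\tau]$ of level at most $\ell$. By Lemma 2.7 (i), only those with $\kappa(\tau)=j$ and $w\in W_\tau$ can contribute to the limit (4). For these, $W_\sigma\subseteq W_\tau$ and $\dim W_\tau=|\tau|-j\le\dim W_\sigma$, so $W_\tau=W_\sigma$. There are finitely many of them. Hence (4) and Lemma 2.7 (i) show that the distance from $\beta_0+t'\gamma$ to $W_\sigma$ is bounded independently of $t'$. Therefore $\gamma\in W_\sigma$, and $\alpha\equiv\beta_0$ modulo $W_\sigma$.

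Now let $\tau=\{l\notin\sigma:u_l\ge2G\}$. Moving the other terms of $\alpha$ to the right hand side gives
$$\sum_{l\in\tau}u_la_l\equiv\beta_1\pmod{W_\sigma},\qquad\|\beta_1\|\le\|\beta_0\|+D+2G\le3\chi^{n+1}E'.$$
Step 1, applied to $v\in R_i^\ell\subseteq R_i^j$, gives $\kappa(\sigma\cup\tau)=\kappa(\sigma)$. So the $a_l$ with $l\in\tau$ are linearly independent modulo $W_\sigma$. Some basis of columns of $A$ therefore contains all of them together with a basis of $W_\sigma$. Its coordinate functional at $l\in\tau$ gives
$$u_l=\xi(\beta_1)\le3\chi^{n+2}E'<\chi^{n+4}E'.$$
The other coordinates of $u$ are less than $2G\le E'$.

**Step 3.** *Passing from $j$ to $j-1$.*

Apply Step 2 to the levels $(j,n),\dots,(j,0)$ in turn, starting with $E'=2G$. All standard pairs with $\kappa(\sigma)\ge j$ then satisfy
$$\|u\|_\infty<E'':=2\chi^{(n+4)(n+1)}G=\chi^{O(n^2)}E.$$
Suppose $j\ge1$. Then $h_{j-1}$ has radius at most $2E''$. With $\rho=2\chi^{n+1}E''$ we have $0\le\hat h_{j-1}\le\hat h_j\le E(3\rho)^j$ on $\|\beta\|\le2\rho$. By (2) and Lemma 2.6,
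$$\hat h_{j-1}(\beta)\le12^nE\rho\,(\rho+\|\beta\|)^{j-1}.$$
So $H(j-1,12^nE\rho)$ holds.

We have found $C_0=\chi^{O(n^2)}$ with $E''\le C_0E$, and integers $E_m,\dots,E_0$ satisfying $H(j,E_j)$ and $E_{j-1}\le C_0E_j^2$. Consequently all standard pairs have
$$\|u\|_\infty<C_0E_0\le(C_0E_m)^{2^m}.$$
Membership of $v$ in $O_i$ then depends only on $\min(v,C_0E_0\mathbf 1)$, which bounds the minimal generators of $M_i$. ∎

*Proof of Theorem 1.2.* Apply Theorem 2.8 with $s=1$, $p_1=0$ and $M_1$ an initial ideal of $I$, using Lemma 2.3. This bounds the leading monomials. The elements of a reduced Gröbner basis are $A$-homogeneous, so (1) bounds their other monomials as well. ∎

## 3 A degree bound from the generators

Extending the field changes neither the complexity nor the assertions of Theorem 1.1, so we take $k$ algebraically closed. Put $N=\delta^n$. We use the following published results.

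**(K)** If $J\subseteq k[x_0,\dots,x_n]$ is generated by forms of degree $\delta\ge3$, then $(\sqrt J)^N\subseteq J$ [12]. By dehomogenization, $(\sqrt I)^N\subseteq I$ for every $I\subseteq S$ generated in degree at most $\delta$.

**(S)** The symbolic powers of a radical ideal $\mathfrak a\subseteq S$ satisfy $\mathfrak a^{(nq)}\subseteq\mathfrak a^q$ for all $q\ge1$ [6], [11].

**(B)** Three consequences of the Bézout inequality (see [10]):

- The degrees of the components of a subset of $k^n$ defined in degree at most $\delta$ sum to at most $\delta^n$.
- If an irreducible $Y\subseteq k^n$ is mapped rationally to a projective space by polynomials of degree at most $q$, then the closure of the image has degree at most $q^{\dim Y}\deg Y$.
- If the degrees of the components of a projective algebraic set sum to at most $\theta$, then it is the zero set of the forms of degree $\theta$ vanishing on it.

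**(T)** A normal projective toric variety is Cohen–Macaulay. A lattice polytope $P$ whose normal fan is refined by the fan of the variety defines a line bundle $\mathcal O(P)$, with $\mathcal O(P+P')=\mathcal O(P)\otimes\mathcal O(P')$. The lattice points of $P$ give a basis of its sections, and its higher cohomology vanishes [4].

Through Theorem 3.4, $A$ is positive, the notation is that of Section 2, and $I$, $\delta$, $m$ are as in Theorem 1.1. We shall exhibit $S/I$ as a subquotient of a module whose Hilbert function has small radius and order at most $m+1$. If $r\le m+1$, then $S$ itself will do. So suppose for now that
$$c=r-m-1>0.$$

Let $\Lambda=L\cap\mathbb Z^n$. A *circuit* is a primitive vector of $\Lambda$ of minimal support. Up to sign there are at most $2^n$ circuits. They span $L$, and their entries are bounded by $\Delta$. Let $Z\subseteq[-2^n\Delta,2^n\Delta]^n$ be the sum of the segments $[0,g]$, with one circuit $g$ for each support. Every edge of a polytope $P_\beta$ is parallel to a circuit. So the normal fan of $Z$ refines the normal fans of all non-empty $P_\beta$, translated into $L$.

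Let $X$ be the normal toric variety of $Z$, with character lattice $\Lambda$. It has dimension $r$.

**Lemma 3.1** *Let $\theta=\delta^n(2^{n+1}n\Delta)^{m+1}$. There are Laurent polynomials $g_1,\dots,g_c$ with exponents in $\theta Z\cap\Lambda$ such that:*

*(i) as sections of $\mathcal O(\theta Z)$, they have a common zero set of dimension at most $m+1$ in $X$;*

*(ii) the closure $V^+\subseteq k^n$ of their common zero set in $(k^*)^n$ contains the zero set of $I$.*

*Proof.* Let $T=(k^*)^d$, acting through $A$, and let $V$ be a component of the zero set of $I$. It is $T$-stable. Let $\sigma$ be the set of coordinates that do not vanish identically on $V$, and choose $p\in V$ with support $\sigma$. The orbit $Tp$ has dimension $e=\dim W_\sigma$.

The intersection of $e$ general affine hyperplanes through $p$ meets $Tp$ in a finite set, and meets $V$ in pure dimension $\dim V-e\le m$. Let $Y$ be a component of the latter intersection that contains $p$. Then $\deg Y\le\deg V$. The fiber over $p$ of the action map $T\times Y\to V$ has dimension $d-e$. So the image has dimension at least $\dim V$, that is, $TY$ is dense in $V$.

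The variety $Y$ may miss $(k^*)^n$, so we pass to the cylinder $Y'=Y+k(\mathbf 1-\mathbf 1_\sigma)$. It is irreducible, has dimension at most $m+1$ and degree $\deg Y$, and meets $(k^*)^n$.

The monomials $x^u$ with $u\in Z\cap\Lambda$ define a finite morphism $\phi$ from $X$ to a projective space. They also map $(k^*)^n$ into $\phi(X)$. After clearing denominators they have degree at most $2^{n+1}n\Delta$. Let $\bar Y$ be the closure of the union, over all $V$, of the images of the sets $Y'\cap(k^*)^n$. Then $\dim\bar Y\le m+1$, and by (B) the set $\bar Y$ is the zero set of the forms of degree $\theta$ vanishing on it.

A general such form vanishes on none of finitely many given varieties of dimension greater than $m+1$. So $c$ general such forms cut $\phi(X)$ in dimension at most $r-c=m+1$. Their pullbacks $g_1,\dots,g_c$ satisfy (i).

The $g_i$ have $A$-degree zero, so $V^+$ is $T$-stable. It contains each $Y'$, hence each $Y$, hence each $V$. ∎

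**Lemma 3.2** *Put $G_i=g_i^{nN}$. If $f\in S$ lies in the ideal generated by $G_1,\dots,G_c$ in $k[x^{\pm1}]$, then $f\in I$.*

*Proof.* Let $\mathfrak a$ be the radical ideal of $V^+$. Then $\mathfrak a\subseteq\sqrt I$, and $x^uf\in\mathfrak a^{nN}$ for some monomial $x^u$. No minimal prime of $\mathfrak a$ contains a monomial. Therefore $f\in\mathfrak a^{(nN)}\subseteq\mathfrak a^N\subseteq I$ by (S) and (K). ∎

The next proposition covers both $c>0$ and $r\le m+1$. Its proof uses a twisted Koszul complex of the kind familiar from sparse elimination [7].

**Proposition 3.3** *There are an integer $D$ with $\delta\le D\le(2^n\delta\Delta)^{O(n)}$, a graded $S$-module $F$, and a degree-preserving homomorphism $\psi:S\to F$ such that:*

*(i) $\ker\psi\subseteq I$;*

*(ii) $F$ is generated by at most $(2D+1)^n$ homogeneous elements, of degrees $Ap$ with $p\in\mathbb Z^n$, $\|p\|_\infty\le D$;*

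*(iii) $h_F$ has radius at most $D$ and order at most $m+1$.*

*Proof.* If $r\le m+1$, take $F=S$ and $D=\delta$. Otherwise put $Q=nN\theta Z$ and $D=n^2N\theta\,2^n\Delta$, so that $cQ\subseteq[-D,D]^n$. For $0\le j\le c$, let $K_j\subseteq k[x^{\pm1}]$ be spanned by the monomials with exponents in $\mathbb R^n_{\ge0}+jQ$. This is an $S$-module, generated by the monomials $x^{\lceil y\rceil}$ with $y\in jQ$. By inclusion and exclusion, $h_{K_j}$ has radius at most $D$.

We have $S=K_0\subseteq K_1\subseteq\dots\subseteq K_c$ and $G_iK_j\subseteq K_{j+1}$. Define
$$F=K_c\Big/\sum_iG_iK_{c-1},$$
and let $\psi$ be induced by $S\subseteq K_c$. Then (ii) is clear, and (i) is Lemma 3.2.

We claim that the Koszul complex of the $G_i$,
$$0\to K_0\to K_1^{\,c}\to\cdots\to K_{c-i}^{\binom ci}\to\cdots\to K_c\to F\to0,\tag{5}$$
is exact. Fix a degree $\beta$. All terms vanish in this degree unless $\beta=Au$ with $u\in\mathbb Z^n$ and $P_\beta\ne\emptyset$. In that case $P=P_\beta-u$ is a rational polytope in $L$. Since $Q\subseteq L$, the space $x^{-u}(K_j)_\beta$ is spanned by the monomials with exponents in $(P+jQ)\cap\Lambda$.

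Choose a lattice $\Lambda'\supseteq\Lambda$, of finite index, that contains the vertices of $P$. Let $X'$ be the toric variety with the same fan as $X$ and character lattice $\Lambda'$. It is finite over $X$. By Lemma 3.1 (i), the sections $G_i$ of $\mathcal O(Q)$ define a subscheme $X''\subseteq X'$ of codimension at least $c$. As $X'$ is Cohen–Macaulay, their Koszul complex resolves $\mathcal O_{X''}$.

Tensor this resolution with $\mathcal O(P+cQ)$. Its terms become sums of copies of the bundles $\mathcal O(P+jQ)$ with $0\le j\le c$, which have no higher cohomology by (T). So their global sections form a resolution of $H^0(X'',\mathcal O(P+cQ))$. The $G_i$ have exponents in $\Lambda$, so this resolution is a direct sum of complexes indexed by $\Lambda'/\Lambda$. The summand of the trivial coset is (5) in degree $\beta$. This proves the claim, and hence the bound on the radius of $h_F$. It also shows that
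$$h_F(\beta)\le\dim H^0(X'',\mathcal O(P+cQ)).\tag{6}$$

To bound the order, fix $\alpha\in\mathbb Z^d$ and $\gamma=Az$ with $z\in\mathbb N^n$. After adding a multiple of $\gamma$ to $\alpha$ we may assume that they are compatible, so that $P_{\alpha+t\gamma}=P_\alpha+tP_\gamma$. We may also assume that $\alpha=Au$ with $u\in\mathbb Z^n$ and that $P_\alpha\ne\emptyset$. Choose one lattice $\Lambda'$ containing the vertices of both $P=P_\alpha-u$ and $P'=P_\gamma-z$. By (6),
$$h_F(\alpha+t\gamma)\le\dim H^0\big(X'',\mathcal O(P+cQ)\otimes\mathcal O(P')^{\otimes t}\big)=O(t^{m+1}),$$
because $X''$ is projective of dimension at most $m+1$. ∎

**Theorem 3.4** *If $A$ is positive, every reduced Gröbner basis of $I$ has total degree at most $(2^n\delta\Delta)^{O(n^22^m)}$.*

*Proof.* With $J=\ker\psi\subseteq I$ we have
$$h_F=h_{S/I}+h_{I/J}+h_{F/\psi(S)}.$$
The module $I/J$ is generated by at most $(\delta+1)^n$ of the $f_i$. So both $I/J$ and $F/\psi(S)$ have generators as in Proposition 3.3 (ii). Adjoining these one at a time filters the two modules by shifted cyclic modules $S/J_i$. Replace $I$ and each $J_i$ by its initial ideal.

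This writes $h_F$ in the form required by Theorem 2.8, with $s\le1+2(2D+1)^n$, with order at most $m+1$, and with $M_1$ the initial ideal of $I$. The resulting bound is
$$\big(sD^n\chi^{O(n^2)}\big)^{2^{m+1}}=(2^n\delta\Delta)^{O(n^22^m)}.$$
As before, (1) extends it to the trailing monomials. ∎

*Proof of Theorem 1.1.* Now $A$ is arbitrary. Let $\tilde f_i=x_0^\delta f_i(x/x_0)$ and $\tilde I=\langle\tilde f_1,\dots,\tilde f_s\rangle$. Consider the differences of two exponent vectors that occur in the same $\tilde f_i$. Choose an integer matrix $\tilde A$, surjective as a map of lattices, whose real kernel is spanned by these differences.

The grading $\tilde A$ refines total degree, so it is positive. It also refines the grading $A$ with $\deg_Ax_0=0$. Up to sign, its maximal minors are those of a basis of its kernel lattice. The differences have length at most $2\delta$ and span a sublattice of finite index. By Hadamard's inequality these minors are at most $(2\delta)^n$ in absolute value.

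Let $\bar V\subseteq\mathbb P^n$ be the closure of the zero set of $I$. Its ideal $\sqrt{\tilde I:x_0^\infty}$ is $\tilde A$-homogeneous. Let $\{\eta_j\}$ be an $\tilde A$-homogeneous basis of the forms of degree $N$ in this ideal, and put
$$I'=\tilde I+\langle\eta_j^N\rangle .$$
By (B), the zero set of $I'$ is the cone over $\bar V$. In passing from a component of the zero set of $I$ to its cone, the dimension grows by one and the rank by at least one. So $m_{\tilde A}(I')\le m$. Moreover $x_0\eta_j\in\sqrt{\tilde I}$, and (K) gives
$$x_0^NI'\subseteq\tilde I\subseteq I'.\tag{7}$$
The ideal $I'$ is generated in degree at most $\delta^{2n}$. By Theorem 3.4, all its reduced Gröbner bases have degree at most $B'=\delta^{O(n^32^m)}$.

(i) Given a term order on $S$, compare monomials in $x_0,\dots,x_n$ first by total degree and then by their values at $x_0=1$. By (7), setting $x_0=1$ in the reduced Gröbner basis of $I'$ gives a Gröbner basis $\mathcal G$ of $I$ of degree at most $B'$.

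It remains to control the reduction of trailing terms. Consider the polyhedron of all $w\ge\mathbf 1$ such that $w\cdot(u-v)\ge1$ whenever $x^u$ is the leading monomial and $x^v$ another monomial of an element of $\mathcal G$. It is non-empty, since a term order agrees with a positive weight vector on any finite set of monomials. A vertex $w$ has entries at most $n!\,B'^n$. Division by $\mathcal G$ does not increase $w$-degree. So the normal form of a leading monomial of $\mathcal G$ has total degree at most $n!\,B'^{n+1}=\delta^{O(n^42^m)}$.

(ii) The reverse lexicographic Gröbner basis with $x_0$ last shows that $I':x_0^\infty=I':x_0^{B'}$ [20, Lemma 12.1]. If $f\in I$ has homogenization $f^h$, then (7) gives $x_0^{B'+N}f^h\in\tilde I$. Write this form as a homogeneous combination of the $\tilde f_i$ and set $x_0=1$.

(iii) The regularity of $I$ is at most that of an initial ideal. The least common multiple of the minimal generators of that ideal has degree at most $nB'$, and the Taylor resolution gives the claim. ∎

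## 4 Truncation, and a special case

Let $I$ and $B$ be as in Theorem 1.1, with $C$ an integer. For positive $A$, write $\beta\preceq b$ if $b-\beta\in A\mathbb N^n$. The $b$-truncated Gröbner basis of [22] consists of the elements of the reduced Gröbner basis whose $A$-degree is $\preceq b$.

**Corollary 4.1** *If $A$ is positive and $b\succeq B(a_1+\dots+a_n)$, then for every term order the $b$-truncated Gröbner basis of $I$ is the whole reduced Gröbner basis.*

*Proof.* A leading exponent $u$ satisfies $u\le B\mathbf 1$, so $Au\preceq b$. ∎

For arbitrary $A$, a known upper bound $m$ on the complexity reduces the computation to linear algebra.

**Algorithm 4.2. The reduced Gröbner basis of an ideal of complexity at most $m$.**

1. Bring the polynomials $x^uf_i$ of total degree at most $2B$ into reduced row echelon form, with the monomials sorted by the term order.
2. Output the rows whose leading monomials are minimal under divisibility.

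*Proof of correctness.* By Theorem 1.1 (i) and (ii), each element of the reduced Gröbner basis lies in the row space. Its trailing monomials are outside the initial ideal and so are not pivots. Hence it is a row of the echelon form. The minimal pivots are the minimal generators of the initial ideal. ∎

The algorithm takes $s\,\delta^{O(n^52^m)}$ field operations and monomial comparisons. Likewise, Theorem 1.1 (ii) turns ideal membership into a linear system. Over $\mathbb Q$ its solvability can be decided in space polylogarithmic in its size, as in [16]. Thus membership over $\mathbb Q$, which is EXPSPACE-complete in general, can be decided in polynomial space for ideals promised to have complexity $O(\log n)$.

We close with the case that arises in integer programming. Let $A$ be positive, and let $\mathcal M\subseteq\ker_{\mathbb Z}A$ be a finite set of *moves* $z=z^+-z^-$ with $\|z^\pm\|_1\le\delta$. Join two solutions of $Ay=b$, $y\in\mathbb N^n$, if they differ by a move. The Buchberger algorithm of [22] starts from moves that connect all these graphs. The next result assumes only that the graphs have few components.

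**Proposition 4.3** *Suppose that the number of components of the graph for $b$ is $O((1+\|b\|)^m)$, with an arbitrary implied constant. Let $B=\delta^{Cn^42^m}$, where $\delta\ge3$.*

*(i) Fix a term order. If a solution $y$ is not the least point of its component, then that component contains a smaller point $y'$ with $\|y-y'\|_1\le2B$.*

*(ii) Any two solutions $u,v$ in the same component are joined by a path all of whose points $y$ satisfy $y\ge\min(u,v)-B\mathbf 1$.*

*Proof.* Let $I=\langle x^{z^+}-x^{z^-}:z\in\mathcal M\rangle$. Then $x^u-x^v\in I$ if and only if $u$ and $v$ are connected [17], and $h_{S/I}(b)$ is the number of components. By Lemma 2.3, $m_A(I)\le m$. The reduced Gröbner bases of $I$ consist of differences of monomials, so one reduction step and Theorem 1.1 (i) give (i).

For (ii), the row space of $A$ contains a positive weight vector. The reverse lexicographic order for this weight, with $x_i$ last, gives $I:x_i^\infty=I:x_i^B$. Put $w=\max(\min(u,v)-B\mathbf 1,0)$. Cancelling one variable at a time yields $x^{u-w}-x^{v-w}\in I$. So $u-w$ and $v-w$ are joined by a path in $\mathbb N^n$, and its translate by $w$ is the required path. ∎
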